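# A Short Proof of the Guarantees for Active Learning of Gaussian Graphical Models by Multiplicative Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zahin and Dasarathy combined adaptive sampling with multiplicative weights to learn a Gaussian graphical model, and stated bounds on the running time and the number of scalar samples. We give a short, self-contained analysis of their method, after correcting its pseudocode. The proof uses one identity for the weight update and one elementary bound on a product of two Gaussians. It needs no truncation, regret theorem or martingale Bernstein inequality, and it gives a better dependence on the degrees in both bounds. The constant in the sample bound depends on the threshold of the verification step. We show that no algorithm attains that bound with an absolute constant.**

***Index Terms*—Gaussian graphical models, active learning, multiplicative weights**

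## I. Introduction

A Gaussian graphical model records the conditional dependences among $p$ variables in a graph. When joint measurements are costly, as in sensor networks or neural recordings, it pays to stop measuring a variable once its part of the graph is known. Dasarathy, Singh, Balcan and Park [2] built a general framework on this idea. Zahin and Dasarathy [1] equipped it with the multiplicative weights regression of [3, 4] to lower its running time.

There are two theorems in [1]. In the notation introduced below, Theorem 1 says that the graph is recovered with probability $1-\delta$ from $C\cdot B$ scalar samples, for some constant $C$, where

$$B=\sum_{i=1}^p (d^i_{\max}w_{\max})^4\,\frac{\sigma_{\max}^2k_{\max}^2}{\kappa^4}\,\log^3\frac{p\,d_{\max}}{\delta}.$$

Theorem 2, labeled the main theorem on computational complexity, bounds the running time by $d_{\max}\,p\,C_{\rm seq}$. Here $C_{\rm seq}$ is the cost of one regression, which is $O(p^2)$ in the high-dimensional setting.

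**Contributions.** We prove both theorems from first principles. The main step shows that the exponential of the usual relative entropy potential decreases in expectation whenever the risk is large. In the regression part of the sample bound, fourth powers of the degrees become squares and $\log^3$ becomes $\log$. In the running time, $d_{\max}$ becomes $\log(2d_{\max})$.

Two qualifications apply. First, the pseudocode of [1] needs corrections, which Section V lists. Second, our $C$ depends on the verification threshold $\zeta$, which [1] leaves unspecified. The corresponding constant in [2, Theorem 2] also depends on its threshold. If $C$ is instead read as an absolute constant, then Theorem 1 of [1] is false for every algorithm (Proposition 2).

## II. Preliminaries

**Graph theory.** Let $G=([p],E)$ have at least one edge. Write $N(i)$ for the neighborhood of $i$, $\bar N(i)=N(i)\cup\{i\}$, $d(i)=|N(i)|$ and $d_{\max}=\max_i d(i)$. Let $d^i_{\max}=\max_{j\in\bar N(i)}d(j)$. An isolated vertex must also be measured, so for such a vertex we set $d^i_{\max}=1$.

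**Gaussian graphical models.** Let $X\sim\mathcal N(0,\Sigma)$ and $K=\Sigma^{-1}$. Distinct vertices $i,j$ are adjacent exactly when $K_{ij}\ne0$. Put $w^i_j=-K_{ij}/K_{ii}$ for $j\neq i$, and $w^i_i=0$. The model parameters are

$$\kappa=\min_{\{i,j\}\in E}\frac{|K_{ij}|}{\sqrt{K_{ii}K_{jj}}},\quad w_{\max}=\max_{i,j}|w^i_j|,\quad \sigma=\sigma_{\max}=\max_i\Sigma_{ii},\quad k=k_{\max}=\max_iK_{ii}.$$

We have $\mathbb E[X(KX)^\top]=I$ and $\operatorname{Cov}(KX)=K$. Hence $\xi_i=(KX)_i/K_{ii}$ is independent of $(X_j)_{j\ne i}$, and

$$X_i=w^i\cdot X+\xi_i,\qquad \operatorname{Var}\xi_i=1/K_{ii}.\tag{1}$$

For $u\in\mathbb R^p$, applying Cauchy–Schwarz to $u_j=\mathbb E[(u\cdot X)(KX)_j]$ gives

$$u_j^2\le K_{jj}\,\mathbb E(u\cdot X)^2.\tag{2}$$

Taking $u$ to be a coordinate vector shows that $1/\sigma\le K_{jj}\le k$. So for every edge,

$$|w^i_j|\ge\kappa\sqrt{K_{jj}/K_{ii}}\ge\kappa/\sqrt{\sigma k}.\tag{3}$$

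Using (3) in both directions of an edge gives $\kappa\le w_{\max}$. Also $\kappa\le1$.

The next standard lemma and Markov's inequality supply all the concentration needed for the two theorems.

**Lemma 1.** *Let $(Y,W)$ be centered and jointly Gaussian.*

*(a) If $\operatorname{Var}Y\operatorname{Var}W\le h^2\le1/16$, then $\mathbb Ee^{YW}\le1+\mathbb E[YW]+4h^2$.*

*(b) If both variances are $1$ and $0<\epsilon\le1$, then the average of $n$ independent copies of $YW$ differs from its mean by at least $\epsilon$ with probability at most $2e^{-n\epsilon^2/16}$.*

*Proof.* By Cauchy–Schwarz, $\mathbb E|YW|^l\le h^l(2l-1)!!\le\frac12(2h)^l\,l!$. The terms of order $l\ge2$ in the exponential series therefore total at most $2h^2/(1-2h)\le4h^2$, which proves (a). For unit variances, (a) gives $\mathbb Ee^{\theta(YW-\mathbb E[YW])}\le e^{4\theta^2}$ when $|\theta|\le1/4$. Multiply over the copies and apply Markov's inequality with $\theta=\pm\epsilon/8$. □

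## III. Related Work

The proof sketch in [1] rests on two results. The first is the analysis of Chaturvedi and Scarlett [3], who adapted the Sparsitron of Klivans and Meka [4] to Gaussian data. They truncate the samples, invoke the regret bound for Hedge, verify the moment conditions of a martingale Bernstein inequality, and analyze a validation step. They assume that the $\ell_1$ radius is $\Omega(1)$ and that all parameters are polynomially bounded in $p$. Lemma 2 below replaces this chain.

The second is Theorem 1 of [2], which assumes a reliable verification subroutine. That assumption is not checked in [1], and Lemma 3 supplies it. Our count of scalar samples is the argument of [2], and inequality (2) is essentially a lemma of [3].

Several other ideas are borrowed. The relative entropy potential for this update is due to Kivinen and Warmuth [5]. Averaged iterates and exponential moment conditions appear in mirror averaging [6]. Liu et al. [7] bound moment generating functions that contain the Bregman potential, starting from the usual mirror descent inequality and assuming sub-Gaussian gradient noise. Our gradients are not sub-Gaussian, and we take the expectation of an exact identity instead. Pruning a superset of a neighborhood is a familiar device; see [8], which also gives sample bounds with one logarithm for batch methods. The reduction of partial correlations to ordinary ones is Fisher's [9].

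## IV. Problem Setup

A learner repeatedly chooses a set $A\subseteq[p]$, using its past observations, and receives a fresh copy of $X_A$. This costs $|A|$ scalar samples. The learner is stopped if it would exceed its budget. As in [1], it knows $\kappa,\sigma,k,w_{\max}$ and $d_{\max}$.

**Definition 1 (Total Sample Complexity).** *A learner has total sample complexity at most $n_0$ at level $\delta$ if it outputs $E$ with probability at least $1-\delta$ whenever its budget is at least $n_0$.*

Let $\rho_{ij|S}$ be the correlation of $X_i$ and $X_j$ given $X_S$. Verification looks for a missing neighbor by comparing such correlations with a threshold $\zeta$.

**Definition 2 (Admissible Threshold).** *A threshold $\zeta$ is admissible if $0<\zeta\le m/2$, where*

$$m=\min_{i,S}\ \max_{j\in N(i)\setminus S}|\rho_{ij|S}|$$

*and the minimum is over $i\in[p]$ and $S\subseteq[p]\setminus\{i\}$ with $N(i)\not\subseteq S$.*

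This does not restrict the model: Proposition 1 shows that $\zeta=\kappa/(2d_{\max}\sigma k)$ is always admissible. The threshold used in [2] under its faithfulness assumptions (A1)–(A2) is also admissible. Taking $S=[p]\setminus\{i,j\}$ for a weakest edge shows that $m\le\kappa$.

**Problem Statement.** Given an admissible threshold, bound the total sample complexity and the running time of the method of [1].

## V. Algorithm

Fix $\delta\in(0,1)$ and set

$$L=\log\frac{10p^2d_{\max}}{\delta},\qquad\gamma=\frac{\kappa^2}{40},\qquad\tau=\frac{2\kappa}{3\sqrt{\sigma k}}.$$

The stage with degree guess $r$ uses

$$\lambda=rw_{\max},\quad b=4\lambda^2\sigma,\quad\eta=\frac{\gamma}{4b},\quad s(r)=\Big\lceil\frac{kL}{\eta\gamma}\Big\rceil,\quad v(r)=s(r)+\Big\lceil\frac{64L}{\zeta^2}\Big\rceil.$$

Thus $s(r)=\lceil25600\,\lambda^2\sigma kL/\kappa^4\rceil$. The sets $U$ and $A$ below are the complements of the sets NBDFOUND and SETTLED of [1].

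**Algorithm 1** (Active learning)

1. Set $U=A=[p]$.
2. For $r=1,2,4,\dots,2^{\lceil\log_2d_{\max}\rceil}$, as long as $U\neq\emptyset$:
   - Draw two fresh batches of copies of $X_A$, of sizes $s(r)$ and $v(r)$.
   - For each $i\in U$, run Subroutine 1 on the first batch and Subroutine 2 on the second. If Subroutine 2 accepts, remove $i$ from $U$.
   - Remove from $A$ every $j\notin U$ with $\widehat N_j\cap U=\emptyset$.
3. Output the pairs $\{i,j\}$ with $i\notin U$ and $j\in\widehat N_i$.

**Subroutine 1** (Searching for the neighborhood of $i$)

1. Let $Z$ be the vector whose $2|A|-1$ coordinates are $0$ and $\pm\lambda X_j$ for $j\in A\setminus\{i\}$. Let $q^1$ be the uniform distribution on these coordinates.
2. For $t=1,\dots,s(r)$, compute the error $e^t=q^t\cdot Z^t-X^t_i$ on the $t$-th sample. Define the distribution $q^{t+1}$ by $q^{t+1}_a\propto q^t_a\exp(-\eta e^tZ^t_a)$.
3. Let $\bar q$ be the average of $q^1,\dots,q^{s(r)}$. Write $\bar q\cdot Z=\widehat w\cdot X$ and return $F=\{j:|\widehat w_j|\ge\tau\}$.

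**Subroutine 2** (Verifying the neighborhood of $i$)

1. For each $j\in A\setminus\{i\}$, project the data columns $i$ and $j$ onto the orthogonal complement of the columns in $F\setminus\{j\}$. Let $\widehat\rho_j$ be the cosine of the angle between the projections.
2. Let $H=\{j:|\widehat\rho_j|>\zeta\}$. If $H\subseteq F$, accept and set $\widehat N_i=H$. Otherwise reject.

Since $\|\widehat w\|_1\le\lambda$, we always have

$$|F|^2\le(\lambda/\tau)^2\le s(r).\tag{4}$$

**Relation to the pseudocode of [1].** The weight update is theirs, with learning rate $\beta=\exp(-2\eta\lambda/C_n^2)$, where $C_n$ is their normalizing factor. The differences are as follows.

- We write out the signed and zero coordinates that [3, 4] use to represent arbitrary weights.
- The loop ends once all neighborhoods are found or the degree guess has reached $d_{\max}$.
- Their cutoff $2\kappa/3$ can discard a true neighbor even when the weights are exact. For $K=\left(\begin{smallmatrix}4&1\\1&1\end{smallmatrix}\right)$, we have $|w^1_2|=1/4<1/3=2\kappa/3$. We lower the cutoff to $\tau$, drop their cap $|F|\le r$, and let verification remove the surplus vertices.
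- We average the iterates, while they select one on held-out data. Averaging avoids evaluating every iterate on every held-out sample.

The remark after Theorem 2 shows that the sample bound also holds with their selection rule, and with their cutoff when $K$ has constant diagonal.

## VI. Theoretical Guarantees

We first prove one lemma for each subroutine. In both, $i$, $r$ and $A\supseteq\bar N(i)$ are fixed.

**Lemma 2.** *If $r\ge d(i)$, then Subroutine 1 returns $F\supseteq N(i)$ with probability at least $1-2pe^{-L}$.*

*Proof.* Since $\|w^i\|_1\le\lambda$, there is a distribution $q^*$ with $q^*\cdot Z=w^i\cdot X$. Put $\nu=1/K_{ii}$ and

$$R(q)=\mathbb E\big((q-q^*)\cdot Z\big)^2,\qquad\Phi(q)=\prod_aq_a^{-q^*_a}\ \ge1.$$

Fix $q$, and let $q'$ be its update on a fresh sample with error $e=q\cdot Z-X_i$. Substituting the update into $\Phi$ gives the identity

$$\frac{\Phi(q')}{\Phi(q)}=\sum_aq_a\exp(\eta eW_a),\qquad W_a=q^*\cdot Z-Z_a.\tag{5}$$

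Each exponent is a product of two centered, jointly Gaussian variables. By (1), $e=(q-q^*)\cdot Z-\xi_i$ with $\xi_i$ independent of $Z$. Hence

$$\operatorname{Var}e=R(q)+\nu,\qquad\sum_aq_a\,\mathbb E[eW_a]=-R(q).$$

Every coordinate of $Z$ has standard deviation at most $\lambda\sqrt\sigma$, so $\operatorname{Var}W_a\le b$ and $R(q)\le b$. Also $\nu\le\sigma\le b/\kappa^2$, because $\lambda\ge\kappa$. Thus

$$h^2:=\eta^2b\,(R(q)+\nu)\le\gamma^2/(8\kappa^2)\le1/16.$$

Apply Lemma 1(a) to each term of (5). Since $4\eta b=\gamma$,

$$\mathbb E\,\frac{\Phi(q')}{\Phi(q)}\le1-\eta R(q)+\eta\gamma(R(q)+\nu)\le\exp\big(-\eta[(1-\gamma)R(q)-\gamma\nu]\big).$$

Conditioning successively on the $s=s(r)$ samples yields

$$\mathbb E\Big[\Phi(q^{s+1})\exp\Big(\eta\sum_{t=1}^s\big[(1-\gamma)R(q^t)-\gamma\nu\big]\Big)\Big]\le\Phi(q^1)\le2p.$$

As $\Phi\ge1$, Markov's inequality shows that the exponent is at most $L$ with probability at least $1-2pe^{-L}$. Assume this event. Convexity of $R$ and the bound $L/(\eta s)\le\gamma/k\le\gamma\nu$ give

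$$R(\bar q)\le\frac1s\sum_{t=1}^sR(q^t)\le\frac{2\gamma\nu}{1-\gamma}<\frac{\kappa^2\nu}{18}.\tag{6}$$

By (2), any risk below $\kappa^2\nu/9$ implies

$$|\widehat w_j-w^i_j|<\frac\kappa3\sqrt{K_{jj}/K_{ii}}\quad\text{for all }j.\tag{7}$$

Together with (3), this gives $|\widehat w_j|\ge\tau$ for every $j\in N(i)$. □

**Lemma 3.** *Let $\zeta$ be admissible, and fix $F\subseteq A\setminus\{i\}$ with $|F|\le s(r)$. With probability at least $1-6pe^{-L}$, Subroutine 2 rejects if $N(i)\not\subseteq F$, and accepts with $\widehat N_i=N(i)$ otherwise.*

*Proof.* Fix $j$, and write $S=F\setminus\{j\}$ and $\rho_j=\rho_{ij|S}$. The residuals of $X_i$ and $X_j$ after regression on $X_S$ are independent of $X_S$. Condition on the columns in $S$ and choose an orthonormal basis of their orthogonal complement. By rotation invariance, the two projected columns, written in this basis, form $v(r)-|S|\ge64L/\zeta^2$ i.i.d. centered Gaussian pairs with correlation $\rho_j$. We may rescale them to unit variances.

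By Lemma 1(b), their three empirical second moments all have error less than $\zeta/2$, except with probability $6e^{-L}$. Write $\widehat\rho_j=c/g$, where $c$ is the cross moment and $g$ is the geometric mean of the other two. Since $|\widehat\rho_j|\le1$,

$$|\widehat\rho_j-\rho_j|\le|1-g|+|c-\rho_j|<\zeta.$$

Take a union bound over $j$. Then $H$ contains every $j$ with $|\rho_j|\ge m$ and no $j$ with $\rho_j=0$.

If $N(i)\not\subseteq F$, some $j\in N(i)\setminus F$ has $|\rho_j|\ge m$, so the subroutine rejects.

Now let $N(i)\subseteq F$. For $j\in N(i)$, the only neighbor missing from $F\setminus\{j\}$ is $j$, so $|\rho_j|\ge m$. For $j\notin N(i)$, the residual of $X_i$ is $\xi_i$, so $\rho_j=0$. Hence $H=N(i)$. □

**Theorem 1 (Sample Complexity).** *For every Gaussian graphical model, every admissible $\zeta$ and every $\delta\in(0,1)$, Algorithm 1 has total sample complexity at most*

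$$C_0L\sum_{i=1}^p\left[\frac{(d^i_{\max}w_{\max})^2\,\sigma k}{\kappa^4}+\frac{\log(2d^i_{\max})}{\zeta^2}\right]\tag{8}$$

*at level $\delta$. In particular, $C\cdot B$ scalar samples suffice, where*

$$C=C_1\left(\frac1{w_{\max}^2}+\frac{\kappa^4}{\zeta^2w_{\max}^4\sigma^2k^2}\right)\le\frac{2C_1}{\zeta^2}.\tag{9}$$

*Here $C_0$ and $C_1$ are absolute constants.*

*Proof.* As long as all recorded neighborhoods are correct, each stage starts with $A=\bigcup_{i\in U}\bar N(i)$. Both lemmas then apply conditionally on the past, since the two batches are fresh and independent. There are at most $1+\lceil\log_2d_{\max}\rceil\le d_{\max}$ stages. So the probability that a first failure ever occurs is at most $p\,d_{\max}\cdot8pe^{-L}<\delta$.

Suppose none occurs. Each vertex $i$ then leaves $U$, with its correct neighborhood, no later than the first stage with $r\ge d(i)$. The output is therefore $E$. A vertex $j$ leaves $A$ once all of $\bar N(j)$ has left $U$, so it is measured only in stages with $r<2d^j_{\max}$. Summing $s(r)+v(r)$ over these powers of two, and then over $j$, gives (8).

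To obtain (9), compare (8) with $B$ term by term, using $d^i_{\max}\ge1$, $\sigma k\ge1$ and $L=O(\log^3(p\,d_{\max}/\delta))$. The last inequality in (9) follows from $\zeta\le\kappa\le w_{\max}$. □

**Theorem 2 (Main Theorem on Computational Complexity).** *Algorithm 1 calls Subroutine 1 at most $p(1+\lceil\log_2d_{\max}\rceil)\le d_{\max}\,p$ times, and a call costs $C_{\rm seq}=O(s(r)p)$. The whole algorithm, including verification, uses $O(p)$ operations per scalar sample. In the high-dimensional setting, where batch sizes are $O(p)$, we have $C_{\rm seq}=O(p^2)$ and total cost $O(p^3\log(2d_{\max}))$.*

*Proof.* We count real arithmetic operations, including exponentials and square roots. Each stage makes at most $p$ calls, and each call makes $s(r)$ updates of cost $O(|A|)$.

For verification, form the Gram matrix of the second batch once per stage, at cost $O(v(r)|A|^2)$. Given $i$ and $F$, let $f=|F|+1$. Inverting the block indexed by $F\cup\{i\}$ costs $O(f^3)$ and gives $\widehat\rho_j$ for all $j\in F$. Each remaining $\widehat\rho_j$ comes from extending this inverse by one row and column, at cost $O(f^2)$. By (4), the total for vertex $i$ is $O(f^2|A|)=O(s(r)|A|)$. Updating $A$ costs $O(p|A|)$.

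A stage thus draws $(s(r)+v(r))|A|$ scalars and spends $O(p)$ operations on each. With batch sizes $O(p)$, this is $O(p^3)$ per stage. □

This completes the proofs of the two theorems. The rest of the section relates them to the formulation in [1].

**Remark (The original selection rule and cutoff).** Suppose Subroutine 1 selects the iterate with the least squared error on $M=\lceil10240\,\kappa^{-2}(L+\log s(r))\rceil$ further samples. By (6), some iterate has risk $R<\kappa^2\nu/18$. Compare it with any iterate of risk $R'\ge\kappa^2\nu/9$, and call their errors $e$ and $e'$. The Gaussians $e'-e$ and $e'+e$ have covariance $R'-R\ge R'/2$ and variances at most $4R'$ and $40R'/\kappa^2$. Their correlation is therefore at least $\kappa/\sqrt{640}$.

Their product is $e'^2-e^2$. By Lemma 1(b) and a union bound, the selected iterate has risk below $\kappa^2\nu/9$, except with probability $2e^{-L}$. So (7) still holds, and our choice of $L$ absorbs the extra failure probability. Since $M=O(s(r)/\zeta^2)$, the bound $C\cdot B$ holds with $C$ depending only on $\zeta$.

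If $K$ has constant diagonal and $r\ge d(i)$, then (3) and (7) show that the cutoff $2\kappa/3$ gives exactly $F=N(i)$. If $r<d(i)$, the cap $|F|\le r$ forces rejection by Lemma 3. In this case the original cutoff and cap work without pruning.

**Choice of the threshold.** Suppose every neighborhood induces a $\chi$-colorable subgraph. One can always take $\chi=d_{\max}$, and $\chi=1$ if $G$ has no triangle.

**Proposition 1.** $m\ge\kappa/(\chi\sigma k)$.

*Proof.* Take $i,S$ as in Definition 2. Let $J=N(i)\setminus S$ and $\rho=\max_{j\in J}|\rho_{ij|S}|$. The residual $Y=X_i-\mathbb E[X_i\mid X_S]$ equals $\xi_i+u\cdot X$, where $u$ is supported on $S\cup J$ and agrees with $w^i$ on $J$. Hence

$$\mathbb E(u\cdot X)^2=\mathbb E[Y(u\cdot X)]=\sum_{j\in J}w^i_j\,\mathbb E[YX_j]\le\rho\sigma\sum_{j\in J}|w^i_j|.$$

Some color class $I\subseteq J$ carries at least a fraction $1/\chi$ of the last sum. The variables $(KX)_j/\sqrt{K_{jj}}$, $j\in I$, are orthonormal. Bessel's inequality and (3) give

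$$\mathbb E(u\cdot X)^2\ge\sum_{j\in I}\frac{(w^i_j)^2}{K_{jj}}\ge\frac{\kappa}{\chi k}\sum_{j\in J}|w^i_j|.$$

Comparing the two bounds proves the claim. □

With $\zeta=\kappa/(2\chi\sigma k)$, formula (9) gives $C=O(\chi^2/w_{\max}^2)$. For example, if $w_{\max}=\Omega(1)$, which applying [3] at $r=1$ already requires, then $C$ is absolute for triangle-free graphs and for planar graphs.

**Limits on the constant.** For general graphs, $C$ cannot be bounded in terms of $\kappa,w_{\max},\sigma,k$ and $\delta$ alone. The example below uses rank-one cliques, as in [10, 11]. Its analysis combines the divergence method for adaptive sensing [12] with a second moment calculation of the kind used in [13].

**Proposition 2.** *There is no constant $C$ for which some learner has total sample complexity at most $C\cdot B$, at level $1/10$, on all models with $\kappa=w_{\max}=1/2$, $\sigma=1$ and $k=2$.*

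*Proof.* Let $d\to\infty$, and split $p=d^5$ vertices into blocks of size $d$. On a block, define $Q_0=\mathcal N(0,I)$ and, for $u\in\{\pm1\}^d$,

$$Q_u=\mathcal N\big(0,(I+uu^\top)^{-1}\big)=\mathcal N\big(0,I-uu^\top/(d+1)\big).$$

Under $P_0$ the blocks are independent, the first has law $Q_{(1,\dots,1)}$, and the others have law $Q_0$. The model $P_{S,u}$ changes the law of one further block $S$ to $Q_u$. All these models have the stated parameters, $d_{\max}=d-1$ and $B=O(p\log^3d)$. Suppose a learner succeeds on each with probability at least $0.9$ using budget $p\ell$, where $\ell=O(\log^3d)$.

Under $P_0$, some block $S$ other than the first receives at most $2d\ell$ scalar measurements in expectation. Abort the learner just before it would exceed $20d\ell$ measurements in $S$. Let $\mathcal E$ be the event that it finishes and reports no edge in $S$. Then $P_0(\mathcal E)\ge0.8$, while $P_{S,u}(\mathcal E)\le0.1$ for every $u$.

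Call a query large if it contains more than $d^{3/4}$ vertices of $S$, and small otherwise. There are at most $n=\lfloor20\ell d^{1/4}\rfloor$ large queries. Define an intermediate experiment $P'_u$, in which the coordinates in $S$ are drawn from $Q_u$ for large queries and from $Q_0$ for small ones.

Consider a small query with $h$ vertices in $S$, and let $a=h/(d+1)\le d^{-1/4}$. The Kullback–Leibler divergence of its $Q_u$ marginal from its $Q_0$ marginal is $\frac12(-a-\log(1-a))\le a^2$. These divergences total at most $20\ell d^{-1/4}=o(1)$ along every run. The chain rule and Pinsker's inequality give $P'_u(\mathcal E)\le0.1+o(1)$, uniformly in $u$.

Now take $u$ uniformly at random. All large queries can be answered from $n$ full samples of the block drawn in advance. So $|\mathbb E_uP'_u(\mathcal E)-P_0(\mathcal E)|$ is at most the total variation distance between $\mathbb E_uQ_u^{\otimes n}$ and $Q_0^{\otimes n}$. A Gaussian integral shows that their likelihood ratio has second moment, under $Q_0^{\otimes n}$, equal to

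$$\mathbb E_{u,u'}(1-t^2)^{-n/2},\qquad t=\frac{u\cdot u'}{d+1},$$

where $u'$ is an independent copy of $u$. We always have $1-t^2\ge1/(d+1)$, and Hoeffding's inequality gives $\mathbb P(|t|>d^{-1/4})\le2e^{-\sqrt d/2}$. The second moment is therefore at most

$$(1-d^{-1/2})^{-n/2}+2e^{-\sqrt d/2}(d+1)^{n/2}=1+o(1),$$

because $n\log d=o(\sqrt d)$. The total variation distance thus tends to zero. Hence $P_0(\mathcal E)\le0.1+o(1)$, a contradiction. □

## VII. Conclusion

We have proved the sample and time guarantees of Zahin and Dasarathy for a corrected form of their algorithm, with better dependence on the degrees. Identity (5) reduces the regression analysis to a bound on a product of two Gaussians, and the same bound handles verification. The constant in the sample guarantee is explicit and can be bounded in terms of the verification threshold alone. No algorithm makes it absolute over all graphs.
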